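# Fixed-Gaussian Spectral Algorithms: Logarithmic Rates under Gaussian Inputs and an Exact Criterion for Polynomial Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This work has two aims in nonparametric regression over Sobolev balls of order $m$ on $\mathbb R^d$: (1) to find the best rate of spectral algorithms with a fixed-bandwidth Gaussian kernel when the inputs are unbounded, and (2) to characterize the input distributions under which these algorithms converge at a polynomial rate. For Gaussian or Laplace inputs, the best rate is exactly of order $(\log n)^{-m}$, whatever the filter and even when the regularization parameter is selected from the data. For every bounded input density with all moments finite, the best polynomial exponent equals $2m/\max\{2m+d,A\}$. Here $A$ is the growth exponent of the best constant in the $L^\infty$–$L^2$ inequality for polynomials under the input distribution. In particular, no polynomial rate is attainable if the support is unbounded or the density is infinitely differentiable. No assumption on eigenfunctions is made.

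## 1 Introduction

A spectral algorithm estimates a regression function $f^*$ by applying a regularized inverse to the sample covariance operator of a kernel. Kernel ridge regression, gradient descent and principal component regression are examples. When $f^*$ is much smoother than the kernel, algorithms of low qualification saturate and miss the minimax rate $n^{-2m/(2m+d)}$.

Lin and Reimherr (2025) proposed a single remedy for all these algorithms: fix a Gaussian kernel and let the regularization parameter $\lambda$ decay exponentially. Their analysis assumes a compact input space and a growth condition on the eigenfunctions, and they list the refinement of these assumptions as an open direction. We determine when the remedy works.

### 1.1 Learning from unbounded inputs

The Gaussian kernel with Gaussian inputs is the textbook case in which the eigensystem is explicit. Calculations based on this eigensystem predict a polynomial rate. We show that the prediction is wrong.

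**Contribution 1 (Exact logarithmic rates).** For input densities of order $\exp\{-(|x|/\varsigma)^\alpha\}$ with $\alpha\ge1$, the best rate of any fixed-Gaussian spectral algorithm is
$$(\log n)^{-m\max\{1,\,2-2/\alpha\}}.$$
Under Gaussian inputs, every choice $\lambda\le n^{-b_1}$, with $b_1$ a sufficiently large constant, makes the risk diverge. A target that is not an entire function cannot be learned at any polynomial rate.

### 1.2 General input distributions

Bounded support alone does not restore polynomial rates. The deciding quantity is how much larger a polynomial can be in supremum norm than in $L^2$ norm.

**Contribution 2 (An exact criterion).** We compute the best learning exponent for every bounded input density with all moments finite. It depends on the distribution through a single number and does not depend on the filter. This replaces eigenfunction assumptions by a necessary and sufficient condition.

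**Contribution 3 (Smooth densities are unfavorable).** If the input density is $\gamma$-Hölder on $\mathbb R^d$, the minimax exponent can be reached only when $m\ge\gamma+\frac12$. We also show that the loss comes from a few very large predictions, since clipping restores the minimax exponent.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats unbounded inputs, Section 5 gives the general criterion, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Gaussian kernels and misspecification

Optimal rates for misspecified spectral algorithms with polynomially decaying eigenvalues are given by Fischer and Steinwart (2020) and Zhang, Li and Lin (2024). Gaussian kernels with a shrinking bandwidth are studied by Eberts and Steinwart (2013), Hamm and Steinwart (2021), and Hou and Li (2026).

For a fixed bandwidth, logarithmic approximation rates go back to Smale and Zhou (2003). Van der Vaart and van Zanten (2011) prove logarithmic contraction for a fixed squared-exponential prior, which corresponds to $\lambda\asymp1/n$. These results leave open whether a much smaller $\lambda$ helps. Lin and Reimherr (2025) and Dommel and Lakshmanan (2025) argue that it does on compact domains, and Dommel and Pichler (2024) bound the eigenfunctions on the cube. Karvonen and Oates (2026) criticize the Gaussian kernel through the behavior of its conditional variances. We know of no earlier risk lower bound that covers all filters and all sizes of $\lambda$ for unbounded inputs, or for general input densities.

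### 2.2 Stability of polynomial least squares

The link between smooth kernels and polynomials is classical; see Belkin (2018). Cohen, Davenport and Leviatan (2013) show that least squares is stable once the sample size exceeds the $L^\infty$–$L^2$ constant by a logarithmic factor. Our upper bounds use their argument.

Exponential instability on an interval, for prescribed nodes, is proved by Platte, Trefethen and Kuijlaars (2011) and Adcock, Platte and Shadrin (2019). Glasserman and Yu (2004) found a logarithmic limit on the number of Hermite basis functions in simulation-based regression. Extrapolating an analytic function through a truncated expansion, as in our Lemma 2, is also a known device (Demanet and Townsend, 2019).

Our new steps are a variance bound valid for every filter (Theorem 4) and a quantile argument that produces an unstable polynomial for an arbitrary distribution (Lemma 3).

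## 3 Preliminaries

### 3.1 Background and basic concepts

We observe
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The inputs are i.i.d. from a distribution $P$ on $\mathbb R^d$ with a bounded density $p$. The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the inputs. Unless stated otherwise, $f^*$ lies in $H^m(R)$, the ball of radius $R$ in $H^m(\mathbb R^d)$, with $m>0$.

We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\|\cdot\|_n$ for its empirical version. The *risk* of $\hat f$ is $\|\hat f-f^*\|_P^2$. An estimator *attains* a rate if its risk is $O_{\mathbb P}$ of that rate, uniformly over $H^m(R)$.

The polynomials of total degree at most $k$ form the space $\mathcal P_k$. Balls are denoted $B(z,\rho)$, and $B_\rho=B(0,\rho)$. Constants $c,C$ do not depend on $n$ and may change between lines.

### 3.2 Spectral algorithms

By rescaling the inputs, we take the fixed bandwidth to be one. Let $K_x=\exp(-|\cdot-x|^2/2)$, and let $\mathcal H$ be the corresponding reproducing kernel Hilbert space on $\mathbb R^d$. Put $T_n=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$.

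**Definition 1 (Spectral algorithm).** A filter is a family of functions $\phi_\lambda:[0,1]\to[0,\infty)$, $\lambda>0$, such that
$$\phi_\lambda(u)\le\frac{E}{\max\{u,\lambda\}},\qquad |1-u\phi_\lambda(u)|\le F\min\{1,(\lambda/u)^\tau\}$$
for some constants $E,F\ge1$ and $\tau>0$. The associated estimator is
$$\hat f_\lambda=\phi_\lambda(T_n)\,\frac1n\sum_iy_iK_{x_i}.$$

This is the usual class of filters with positive qualification. We may assume $\tau\le1/2$.

**Definition 2 (Tuned estimator).** A tuned estimator is $\hat f_{\hat\lambda}$, where $\hat\lambda$ is selected from a deterministic set $\Lambda_n\subset(0,\infty)$ with at most $n^b$ elements, for some fixed $b$. The selection rule is arbitrary. It may use the sample and up to $n$ further independent observations.

The candidates may be arbitrarily small. The definition covers deterministic choices, training–validation, and cross-validation on a grid.

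## 4 Spectral algorithms under unbounded inputs

### 4.1 Warm-up: a rate that is always available

**Proposition 1.** For every bounded density and every filter, the choice $\lambda=n^{-1/4}$ attains $(\log n)^{-m}$.

This is the classical logarithmic rate. The question is whether a smaller $\lambda$ improves it.

### 4.2 Exact convergence rates

**Assumption 1.** For some $\alpha\ge1$ and $\varsigma>0$, we have $p(x)\asymp\exp\{-(|x|/\varsigma)^\alpha\}$ on $\mathbb R^d$.

Define
$$\psi_n=(\log n)^{-m\max\{1,\,2-2/\alpha\}},\qquad L_n=\begin{cases}\log n,&\alpha\le2,\\ \log n\,\log\log n,&\alpha>2.\end{cases}$$

**Theorem 1 (Exact rate).** Under Assumption 1, the following hold for every filter.

1. *(Upper bound)* Some deterministic $\lambda=\lambda_n$ attains $\psi_n$.
2. *(Lower bound)* For every tuned estimator there is $c>0$ such that
$$\sup_{f^*\in H^m(R)}\mathbb P\big(\|\hat f_{\hat\lambda}-f^*\|_P^2\ge c\,\psi_n\big)\longrightarrow1 .$$
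3. *(Divergence)* There is $b_1$, depending on $b$, with the following property. For every $f^*\in L^2(P)$, with probability tending to one, every $\lambda\in\Lambda_n$ with $\log(1/\lambda)\ge b_1L_n$ has risk larger than $n$.
4. *(Individual targets)* Let $\alpha\le2$ and fix $f^*\in L^2(P)$. If a tuned estimator has risk $O_{\mathbb P}(n^{-\beta})$ for some $\beta>0$, then $f^*$ agrees almost everywhere with an entire function.

### 4.3 Discussion

For Gaussian inputs the kernel eigenvalues are explicit (Rasmussen and Williams, 2006, Section 4.3). The effective dimension is of order $\log^d(1/\lambda)$, and the squared approximation error is at most of order $\log^{-m}(1/\lambda)$. The customary bound, approximation error plus effective dimension divided by $n$, would therefore give $n^{-m/(m+d)}$. Theorem 1 shows that this bound fails here.

The reason is extrapolation. With a small $\lambda$, the estimator continues the fitted noise analytically beyond the outermost observations. The continuation grows faster than the density decays. By part 4, even a nonzero target in $C_c^\infty$ cannot be learned at a polynomial rate.

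## 5 Spectral algorithms under general inputs

### 5.1 The Nikolskii index

**Definition 3.** If $P$ has bounded support, let
$$N(k)=\sup_{0\ne q\in\mathcal P_k}\frac{\|q\|_{L^\infty(P)}^2}{\|q\|_P^2},\qquad A=\limsup_{k\to\infty}\frac{\log N(k)}{\log k}.$$
If the support is unbounded, let $A=\infty$. We call $A$ the *Nikolskii index* of $P$.

For a given filter, let $\beta^*$ be the supremum of all $\beta\ge0$ such that some tuned estimator attains $n^{-\beta}$.

### 5.2 Optimal convergence rate analysis

**Theorem 2 (Exact exponent).** If all moments of $P$ are finite, then for every filter
$$\boxed{\ \beta^*=\frac{2m}{\max\{2m+d,\ A\}}\ }$$
More precisely:

1. *(Upper bound)* Let $a>A$ and $a\ge2m+d$. A deterministic choice with $\log(1/\lambda)\asymp n^{1/a}\log n$ attains $n^{-2m/a}$. In particular, the minimax rate is attained without a logarithmic loss when $A<2m+d$.
2. *(Lower bound)* If $\mathbb E|X|^s<\infty$ for some $s>0$, then
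$$\beta^*\le2m\,\min\Big\{\frac1{2m+d},\ \frac1A+\frac{12}s\Big\}.$$

Since $A$ is an upper limit, the lower bound is proved along an infinite sequence of sample sizes.

**Corollary 1.** Suppose that all moments of $P$ are finite.

1. A polynomial rate is attainable if and only if the support is bounded and $N(k)$ grows at most polynomially.
2. If $p$ is $\gamma$-Hölder on $\mathbb R^d$, then $\beta^*\le2m/(2\gamma+d+1)$.
3. If $p\in C^\infty(\mathbb R^d)$, then $\beta^*=0$.

### 5.3 Discussion

Table 1 lists examples. For the weight $(1-t^2)^\gamma$ on $[-1,1]$ with $\gamma\ge0$, the classical bounds for Jacobi polynomials give $N(k)\asymp k^{2\gamma+2}$. Taking tensor products gives the first two rows.

| Input density | $A$ | Best performance |
|---|---|---|
| Uniform on $[-1,1]^d$ | $2d$ | exponent $2m/\max\{2m+d,\,2d\}$ |
| $\propto\prod_j(1-x_j^2)^\gamma$ on $[-1,1]^d$ | $2d(\gamma+1)$ | exponent $2m/\max\{2m+d,\,2d(\gamma+1)\}$ |
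| $C^\infty$, all moments finite | $\infty$ | no polynomial rate |
| Isotropic Gaussian or Laplace | $\infty$ | rate $(\log n)^{-m}$ |
| $\propto e^{-\lvert x\rvert^\alpha}$, $\alpha>2$ | $\infty$ | rate $(\log n)^{-m(2-2/\alpha)}$ |

*Table 1. Best performance of fixed-Gaussian spectral algorithms.*

The next result locates the loss. Its proof is the standard truncation argument for least squares.

**Proposition 2 (Clipping).** Let $m>d/2$ and let all moments of $P$ be finite. Clip $\hat f_\lambda$ at a fixed bound for the supremum norm over $H^m(R)$. For every $\beta<2m/(2m+d)$, some deterministic $\lambda$ makes the clipped estimator attain $n^{-\beta}$.

**Remark 1.** The tuning in Theorem 2 differs from the order $\log(1/\lambda)\asymp n^{2/(2m+d)}$ of Lin and Reimherr (2025). Their order uses the bound $s_j\le Ce^{-cj^2}$ for the eigenvalues of the kernel integral operator, which fails in our setting. Indeed, Lemma 1(b) and inequality (7) below give $\|qK_0\|_P^2\ge(Ck)^{-k}\|qK_0\|_{\mathcal H}^2$ on $\mathcal P_k$. Hence $s_j\ge\exp(-Cj^{1/d}\log j)$ for $j\ge2$. We use none of their theorems.

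**Remark 2.** In offset transfer learning with an exactly known source function, the fine-tuning step is the regression problem studied here, with the offset as its target. Our lower bounds therefore apply even after perfect pre-training.

## 6 Conclusion

A fixed Gaussian bandwidth avoids saturation only when the input distribution satisfies a polynomial Nikolskii inequality. The exponent in that inequality determines the learning exponent, and the inequality fails for Gaussian inputs and for all smooth densities with finite moments. Two questions remain open. For heavy-tailed unbounded inputs we prove only $\beta^*\le24m/s$. Our lower bounds also do not cover selection of $\lambda$ from a continuum.

## Appendix A. Proofs of Main Results for Unbounded Inputs

The supporting results are in Appendix C. "With high probability" means with probability tending to one. Let $(u_j,e_j)$ be the positive eigenvalues of $T_n$, in nonincreasing order, with $\mathcal H$-orthonormal eigenvectors. There are at most $n$ of them, and $\sum_ju_j=1$.

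Definition 1 gives $\|\hat f_\lambda\|_{\mathcal H}\le E\lambda^{-1/2}\|y\|_n$ and $\|\hat f_\lambda\|_n\le E\|y\|_n$. Since $\|y\|_n=O_{\mathbb P}(1)$, with high probability
$$\|\hat f_\lambda\|_{\mathcal H}\le\sqrt{n/\lambda}\quad\text{for all }\lambda>0.\tag{1}$$

For $g\in\mathcal H$, split $y_i=g(x_i)+(f^*-g)(x_i)+\epsilon_i$. The hat matrix has nonzero eigenvalues among the numbers $u_j\phi_\lambda(u_j)\le E\min\{1,u_j/\lambda\}$. Also $\sqrt u\,|1-u\phi_\lambda(u)|\le F\lambda^\tau$. Thus, conditionally on the inputs,
$$\mathbb E\|\hat f_\lambda-g\|_n^2\le C\Big(\lambda^{2\tau}\|g\|_{\mathcal H}^2+\|f^*-g\|_n^2+\frac1n\sum_j\min\{1,u_j/\lambda\}\Big).\tag{2}$$

Finally, let $f_k$ be obtained from $f^*$ by removing the frequencies $|\xi|>k$. Then $\|f^*-f_k\|_{L^2(\mathbb R^d)}\le Ck^{-m}$.

### A.1 Proof of Proposition 1

Take $g=f_k$ with $k^2=\tau\log(1/\lambda)$. The squared norm of $\mathcal H$ is a constant multiple of $\int|\hat g(\xi)|^2e^{|\xi|^2/2}d\xi$, so $\|g\|_{\mathcal H}^2\le C\lambda^{-\tau/2}$. By (2), $\|\hat f_\lambda-g\|_n^2=O_{\mathbb P}(k^{-2m})$.

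For $v\in\mathcal H$ we have $\|v\|_P^2\le\|v\|_n^2+\|T_n-\mathbb ET_n\|\,\|v\|_{\mathcal H}^2$. Moreover, $\mathbb E\|T_n-\mathbb ET_n\|_{\rm HS}^2\le1/n$. For $v=\hat f_\lambda-g$ we have $\|v\|_{\mathcal H}^2=O_{\mathbb P}(1/\lambda)$, so the last term is $O_{\mathbb P}(n^{-1/4})$. ∎

### A.2 Proof of Theorem 1

Put $V(t)=(t/\varsigma)^\alpha$ and $r=\varsigma(\log n)^{1/\alpha}$, so that $V(r)=\log n$. Let $\mathbf e$ be the first coordinate vector. For $t,j\ge1$ we have
$$V'(t)\ge c,\qquad P(|X|>t)\le Ct^{d-1}e^{-V(t)},\qquad \mathbb E|X|^j\le(Cj)^{j/\alpha}.$$

**Part 3.** We construct a set $G$ with $P(G)\ge n^{-C}$. For an arbitrarily large constant $\gamma$, we then find $g\in\mathcal H$ and $b_1$ such that, with high probability,
$$\|g\|_n\le1,\qquad |g|\ge2n^\gamma\ \text{ on }G,\qquad w_\lambda\|g\|_{\mathcal H}\le1\ \text{ on }G,\tag{3}$$
whenever $\log(1/\lambda)\ge b_1L_n$. The function $w_\lambda$ is defined in (8). Theorem 4 and a union bound over $\Lambda_n$ then prove part 3.

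*Case $1\le\alpha\le2$.* Let $\rho_0=\delta\sqrt{\log n}$ with $\delta=\varsigma/4$, so that $\rho_0\le r/4$.

Since $V(r+\rho_0)\ge\log n+c\rho_0$, with high probability all inputs lie in $B_{r+\rho_0}$. Let $z=(r-2\rho_0)\mathbf e$. On $B(z,\rho_0)$ we have $np\ge ce^{c\rho_0}$, which exceeds every power of $\log n$. Lemma 2 therefore applies to this ball, with the uniform measure and any $D=O(\log n)$.

Let $G=B((r+3\rho_0)\mathbf e,1)$. For large $n$, we have $G\subset B(z,6\rho_0)\cap B_{2r}$, and hence $P(G)\ge cn^{-4}$. For a constant $t\ge4$, set
$$g=n^{(t-1)^2\delta^2/2}\,K_{(r+t\rho_0)\mathbf e}.$$
The center of this kernel is at distance at least $(t-1)\rho_0$ from every input, and at most $(t-2)\rho_0$ from every point of $G$. Thus $\|g\|_n\le1$, and $g\ge n^{(2t-3)\delta^2/2}$ on $G$. Choose $t$ so that this is at least $2n^\gamma$.

The norm $\|g\|_{\mathcal H}$ is a fixed power of $n$. On $G$, Lemma 2 gives
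$$w_\lambda\le C^D\sqrt{n\lambda}+(C\log n/D)^{D/2}.$$
Taking $D=\lceil t'\log n\rceil$ with $t'$ large, and then $b_1$ large, gives (3).

*Case $\alpha>2$.* With high probability all inputs lie in $B_{2r}$. Lemma 2 applies to $B_{r/2}$, on which $np\ge cn^{3/4}$. Let $G=B(5r\mathbf e,1)\subset B_{6r}$, so that $P(G)\ge cn^{-6^\alpha}$.

Set $g(x)=(x\cdot\mathbf e/2r)^kK_0(x)$ with $k=\lceil t\log n\rceil$. Then $\|g\|_n\le1$. Since $r^2=o(\log n)$, on $G$ we have $g\ge2^ke^{-18r^2}\ge2^k/n$. This is at least $2n^\gamma$ for large $t$.

Lemma 1(b) gives $\|g\|_{\mathcal H}\le(k/r^2)^{k/2}$. By Lemma 2 with $D=2k$,
$$w_\lambda\|g\|_{\mathcal H}\le(Ck)^{k/2}\sqrt{n\lambda}+(Cr^2/k)^{k/2}\quad\text{on }G.$$
The second term tends to zero. So does the first when $\log(1/\lambda)\ge b_1L_n$ and $b_1$ is large. This proves (3).

**Parts 2 and 4.** By part 3, it suffices to consider $\log(1/\lambda)<b_1L_n$. We work on the event (1).

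*Case $\alpha\le2$.* Choose $\kappa$ with $\int e^{-2\kappa|x|^2}p(x)^{-1}dx<\infty$, and let $\chi_\xi(x)=e^{-\kappa|x|^2+i\xi\cdot x}$. By the Fourier description of $\mathcal H$ and Cauchy–Schwarz,
$$\Big|\int g\chi_\xi\,dx\Big|\le Ce^{-c|\xi|^2}\|g\|_{\mathcal H}\qquad(g\in\mathcal H).$$
Also $|\int v\chi_\xi\,dx|\le C\|v\|_P$ for $v\in L^2(P)$. Hence, for a large constant $b_2$,
$$\Big|\int f^*\chi_\xi\,dx\Big|\le C\|\hat f_\lambda-f^*\|_P+\frac1n\qquad\text{whenever }|\xi|\ge b_2\sqrt{\log n}.\tag{4}$$

Take $|\xi|=b_2\sqrt{\log n}$ and $f^*(x)=c|\xi|^{-m}e^{-\kappa|x|^2}\cos(\xi\cdot x)$. This function belongs to $H^m(R)$ for small $c$. The left side of (4) is at least $c'|\xi|^{-m}$, which proves part 2.

Under the hypothesis of part 4, for each large $n$ there is a realization of the sample for which (4) holds and the risk is at most $n^{-\beta/2}$. Given a large $|\xi|$, take $n=\lfloor\exp(|\xi|^2/b_2^2)\rfloor$. This shows that the Fourier transform of the integrable function $f^*e^{-\kappa|x|^2}$ is $O(e^{-c|\xi|^2})$. That function therefore agrees almost everywhere with an entire function, and so does $f^*$.

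*Case $\alpha>2$.* Let $q$ be the Taylor polynomial $J_D\hat f_\lambda$ of Lemma 1, with $D=\lceil b_2\log n\rceil$. For large $b_2$, Lemma 1(a) and the moment bound give
$$\|\hat f_\lambda-q\|_P\le(CD^{2/\alpha-1})^{D/2}\sqrt{n/\lambda}\le1/n.$$

We use the Markov–Bernstein inequality for Freud weights (Freud, 1977; see Lubinsky, 2007). For fixed $\alpha\ge2$ and $c_0>0$, every univariate polynomial $v$ of degree at most $D$ satisfies
$$\int v'(t)^2e^{-c_0|t|^\alpha}dt\le CD^{2-2/\alpha}\int v(t)^2e^{-c_0|t|^\alpha}dt .$$
On each line parallel to $\mathbf e$ that meets $B_1$, we have $p\ge ce^{-c_0|x\cdot\mathbf e|^\alpha}$ for a suitable $c_0$. Therefore $\|\partial_{\mathbf e}q\|_{L^2(B_1)}\le CD^{1-1/\alpha}\|q\|_P$.

Fix a nonzero $\chi\in C_c^\infty(B_1)$. For $\xi\ge1$, let $v_\xi(x)=\chi(x)\cos(\xi\,x\cdot\mathbf e)$ and $f^*=c\,\xi^{-m}v_\xi\in H^m(R)$. Integrating $\int qv_\xi\,dx$ by parts once gives, for large $\xi$,
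$$c'\xi^{-m}\le\int f^*v_\xi\,dx\le C\|q-f^*\|_P+C\frac{D^{1-1/\alpha}}{\xi}\big(\|q-f^*\|_P+\xi^{-m}\big).$$
With $\xi=b_3D^{1-1/\alpha}$ and $b_3$ large, we obtain $\|q-f^*\|_P\ge c''\xi^{-m}$. This proves part 2.

**Part 1.** For $\alpha\le2$, apply Proposition 1. For $\alpha>2$, apply Theorem 3 with $\rho=2r$ and $M=k\rho=c_1\log n$, where $c_1$ is small. The requirement $\rho\le k^\zeta$ holds for some $\zeta<1$ because $\alpha>2$. Also $k^{-2m}\asymp\psi_n$.

On the ball of radius $D^{1/\alpha}\le\rho$ we have $p\ge e^{-CD}$. A polynomial is at most $\sqrt2$ times its root mean square on half of this ball, so (7) gives
$$N(D,\rho)\le(C\rho/D^{1/\alpha})^{2D}\le n^{Cc_1\log(1/c_1)}\le\sqrt n .$$
By Theorem 3(c), the contribution of $B_\rho$ to the risk is $O_{\mathbb P}(\psi_n)$.

For $|x|>\rho$, combine Theorem 3(a), Lemma 2(a) on $B_{r/2}$, and $\|\hat f_\lambda\|_n=O_{\mathbb P}(1)$. They give
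$$|\hat f_\lambda(x)|\le O_{\mathbb P}(\sqrt n)\,(C|x|/\rho)^D,$$
uniformly in such $x$. We have $P(|X|>\rho)\le n^{-3}$ and $\mathbb E(|X|/\rho)^{4D}\le C^D$. By Cauchy–Schwarz,
$$\int_{|x|>\rho}\hat f_\lambda^2\,dP=O_{\mathbb P}(C^Dn^{-1/2})=O_{\mathbb P}(n^{-1/4})$$
for small $c_1$. Finally, $\int_{|x|>\rho}(f^*)^2dP\le C\sup_{|x|>\rho}p(x)\le Cn^{-4}$. ∎

## Appendix B. Proofs of Main Results for General Inputs

### B.1 Proof of Theorem 2

The formula for $\beta^*$ follows from parts 1 and 2 by letting $s\to\infty$.

**Part 1.** The support lies in a fixed ball $B_\rho$ with $\rho\ge1$. Apply Theorem 3 with $k=n^{1/a}$. Since $a>A$, we have $N(D)\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Since $a\ge2m+d$, the resulting bound is $O_{\mathbb P}(k^{-2m})$.

**Part 2.** Lemma 4(b) gives $\beta^*\le2m/(2m+d)$. It remains to prove $\beta^*\le2m\theta$ whenever
$$\frac1A+\frac{12}s<\theta<\frac1d .$$
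Choose a finite $a>0$ and $\varepsilon\in(0,1/4)$ such that
$$a(1+\varepsilon)<A,\qquad \frac1a+\frac{12}s+\varepsilon<\theta .$$
Let $n$ run through the infinite sequence in Lemma 3, and let $q$ be the corresponding polynomial. Fix $\rho_0\ge1$ with $P(B_{\rho_0})\ge3/4$. Put $\rho=n^{3/s}$ and $D=\lceil n^\theta\rceil$.

*Small $\lambda$.* Suppose $\log(1/\lambda)\ge D\log^2n$. Since $P(|X|>\rho)=O(n^{-3})$, the set
$$G=B_\rho\cap\{|q|>1+1/\log n\}$$
has $P(G)\ge n^{-3}$ for large $n$. Define
$$g=q^jK_0,\qquad j=\lceil2(\rho^2+n^\varepsilon)\log n\rceil .$$
With probability at least $1-n^{-\varepsilon}$, we have $|q|\le1$ at all inputs, and hence $\|g\|_n\le1$. On $G$,
$$|g|\ge\exp\Big(\frac{j}{2\log n}-\frac{\rho^2}2\Big)\ge e^{n^\varepsilon}.\tag{5}$$

The set $B_{\rho_0}\cap\{|q|\le1\}$ has Lebesgue measure at least $c$, because $p$ is bounded. By (7), $\sup_{B_1}|q|\le C^{\deg q}$. Lemma 1(b) now gives
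$$\log\|g\|_{\mathcal H}\le Cj\,n^{1/a}\log n=o(D).$$

Apply Lemma 2 to $P$ conditioned on $B_{\rho_0}$; this is allowed because $D^d=o(n)$. With high probability, on $B_\rho$,
$$w_\lambda\le(C\rho)^D\sqrt{n\lambda}+(C\rho^4/D)^{D/2}\le2e^{-D},\tag{6}$$
where we used $\rho^4/D\to0$. Thus $w_\lambda\|g\|_{\mathcal H}\le1$ on $G$.

By (5) and Theorem 4, the conditional probability that the risk of $\hat f_\lambda$ is at most one is $O(n^{5/2}e^{-n^\varepsilon})$. A union bound shows that, for any $f^*$, with high probability all such candidates have risk larger than one.

*Remaining $\lambda$.* Let $D_1=\lceil D\log^2n\rceil$ and suppose $\log(1/\lambda)\le D_1$. By (1) and Lemma 1(a), $\hat f_\lambda$ is within $e^{-D_1}$ of an element of $\mathcal P_{D_1}$, uniformly on $B_{\rho_0}$. For the target supplied by Lemma 4(a), all these candidates have risk at least
$$cD_1^{-2m}\asymp n^{-2m\theta}(\log n)^{-4m}.$$

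Every candidate falls into one of the two cases. Hence no selection rule attains $n^{-\beta}$ for any $\beta>2m\theta$. ∎

### B.2 Proof of Corollary 1

Part 1 restates the condition $A<\infty$. For parts 2 and 3 we may assume that the support is bounded, and it suffices to prove $A\ge2\gamma+d+1$ for a $\gamma$-Hölder density.

Let $z$ be a point of the support with maximal norm $\rho$, and put $t(x)=1-x\cdot z/\rho^2$. This lies in $[0,2]$ on the support. Since $p$ vanishes outside $B_\rho$,
$$p(x)\le C(\rho-|x|)^\gamma\le Ct(x)^\gamma\quad\text{on }B_\rho .$$
The cap $B_\rho\cap\{t\le\delta\}$ has volume at most $C\delta^{(d+1)/2}$. Hence $P(t\le\delta)\le C\delta^{\gamma+(d+1)/2}$.

Write $t=1-\cos\vartheta$ and fix an integer $j$ with $2j>\gamma+(d+1)/2$. The function
$$q=\Big(\frac{\sin(\ell\vartheta/2)}{\ell\sin(\vartheta/2)}\Big)^{2j}$$
is a polynomial in $x$ of degree at most $j\ell$. It satisfies $q(z)=1$ and $0\le q\le\min\{1,(2/(\ell^2t))^j\}$ on the support. Summing over dyadic ranges of $t$ gives $\|q\|_P^2\le C\ell^{-2\gamma-d-1}$. Thus $N(j\ell)\ge c\,\ell^{2\gamma+d+1}$. ∎

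### B.3 Proof of Proposition 2

Apply Theorem 3 with $k=n^{1/(2m+d)}$ and $\rho=n^\varepsilon$, where $\varepsilon$ is small. Denote clipping by a bar. The class
$$\{(\bar q-f^*)1_{B_\rho}:q\in\mathcal P_D\}$$
is uniformly bounded, and its empirical $\delta$-covering numbers are at most $(C/\delta)^{CD^d}$. With high probability, all its members $v$ therefore satisfy
$$\|v\|_P^2\le8\|v\|_n^2+CD^d\log n/n$$
(Györfi et al., 2002, Theorems 9.4, 9.5 and 11.2).

By Theorem 3(a) and (1), $\hat f_\lambda$ is within $1/n$ of a member of $\mathcal P_D$ on $B_\rho$. Clipping does not increase the error, and $P(|X|>\rho)=o(1/n)$. Theorem 3(b) now gives the rate $n^{-2m/(2m+d)+\varepsilon d}\log n$. ∎

## Appendix C. Supporting Theorems and Lemmas

We use the Remez inequality of Brudnyi and Ganzburg (1973), combined with Chebyshev's growth bound along lines through the center. If $U\subset B=B(z,\rho_0)$ has positive volume, $q\in\mathcal P_k$ and $\rho\ge\rho_0$, then
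$$\sup_{B(z,\rho)}|q|\le\Big(\frac{2\rho}{\rho_0}\cdot\frac{4d|B|}{|U|}\Big)^k\sup_U|q|.\tag{7}$$

We also define
$$\lambda'=(2F)^{1/\tau}\lambda,\qquad w_\lambda(x)=\sup\{|v(x)|:\ \|v\|_{\mathcal H}\le1,\ \|v\|_n^2\le\lambda'\}.\tag{8}$$
Thus $w_\lambda(x)$ measures how large a function can be at $x$ while being negligible on the sample.

### C.1 Supporting Theorems

Let $N(D,\rho)$ be the constant of Definition 3 for the restriction of $P$ to $B_\rho$.

**Theorem 3 (Error on a ball).** Fix $\zeta\in(0,1)$. Let $k,\rho$ depend on $n$, with $1\le\rho\le k^\zeta$ and $nP(|X|>\rho)\to0$. Put $M=k\rho$ and assume $\log n\lesssim M\le n$. There are constants $C_1,C_2$, depending only on $\zeta,d,m,R$ and the filter, such that the following hold for large $n$ with
$$\log(1/\lambda)=C_1M\log M,\qquad D=\lceil C_2M\rceil,\qquad\Delta=k^{-2m}+M^d/n .$$

(a) For all $v\in\mathcal H$ and all $x$, $\ |v(x)-J_Dv(x)|\le\lambda^2\max\{1,|x|/\rho\}^D\|v\|_{\mathcal H}$.

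(b) $\|\hat f_\lambda-f^*\|_n^2=O_{\mathbb P}(\Delta)$.

(c) If $N(D,\rho)\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$, then $\int_{B_\rho}(\hat f_\lambda-f^*)^2dP=O_{\mathbb P}(\Delta)$.

*Proof.* We first approximate $f^*$. The function $f_k$ is entire, with $|f_k(z)|\le Ck^{d/2}e^{k|z|}$ on $\mathbb C^d$. Hence $f_k(z)\exp(\sum_jz_j^2/2)$ is bounded by $e^{CM}$ for $|z|\le2\rho$.

By Cauchy's estimate on complex lines through the origin, its homogeneous Taylor term of degree $j$ is at most $e^{CM}2^{-j}$ on $B_\rho$. Truncation at a degree of order $M$ gives a polynomial $q$ with error at most $e^{-M}$ and $|q|\le2e^{CM}$ on $B_\rho$. For $g=qK_0$, Lemma 1(b) yields
$$\|f^*-g\|_{L^2(B_\rho)}\le Ck^{-m},\qquad\log\|g\|_{\mathcal H}\le CM\log M .$$
Choose $C_1$ so that $\|g\|_{\mathcal H}\le\lambda^{-\tau/2}$. Note that $\lambda$ decays faster than every power of $n$.

If $C_2\ge2e$, then $2e\rho^2/D\le\rho/k\le M^{-(1-\zeta)/2}$. Lemma 1(a) gives (a) once also $C_2\ge8C_1/(1-\zeta)$.

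With high probability all inputs lie in $B_\rho$. The subspace $\{v:J_Dv=0\}$ has codimension at most $D^d$, and $\|v\|_n\le\lambda^2\|v\|_{\mathcal H}$ on it. By the min–max principle, $u_j\le\lambda^4$ for $j>D^d$. The sum in (2) is therefore at most $D^d+1$. Thus $\|\hat f_\lambda-g\|_n^2=O_{\mathbb P}(\Delta)$, and (b) follows.

For (c), the matrix Chernoff bound (Cohen et al., 2013; Tropp, 2012) gives
$$\int_{B_\rho}v^2dP\le2\|v\|_n^2\quad\text{for all }v\in\mathcal P_D,$$
except with probability at most $(D+1)^d\exp\{-n/(8N(D,\rho))\}$. By (1), $\|\hat f_\lambda-g\|_{\mathcal H}\le1/\lambda$. By (a), $\hat f_\lambda-g$ is then within $\lambda$ of a member of $\mathcal P_D$ on $B_\rho$. This proves (c). ∎

**Theorem 4 (Variance forced by extrapolation).** Fix the inputs and $\lambda$. Suppose that $g\in\mathcal H$, a Borel set $G$ with $P(G)>0$, and $\Gamma>0$ satisfy $\|g\|_n\le1$ and
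$$|g(x)|\ge2\Gamma,\qquad w_\lambda(x)\|g\|_{\mathcal H}\le\Gamma\qquad(x\in G).$$
Then, for every $f^*\in L^2(P)$ and $t>0$,
$$\mathbb P\big(\|\hat f_\lambda-f^*\|_P^2\le t\ \big|\ x_1,\dots,x_n\big)\le\frac{2n\sqrt t}{\sigma\Gamma\sqrt{P(G)}} .$$

*Proof.* If $u_j\ge\lambda'$, Definition 1 gives $u_j\phi_\lambda(u_j)\ge1/2$. The conditional variance therefore satisfies
$$\operatorname{Var}\hat f_\lambda(x)=\frac{\sigma^2}n\sum_ju_j\phi_\lambda(u_j)^2e_j(x)^2\ge\frac{\sigma^2}{4n}\sum_{u_j\ge\lambda'}\frac{e_j(x)^2}{u_j}.$$

Write $g=g_1+g_2$, where $g_1$ is the orthogonal projection onto the span of the $e_j$ with $u_j\ge\lambda'$. Then $\|g_2\|_{\mathcal H}\le\|g\|_{\mathcal H}$ and $\|g_2\|_n^2\le\lambda'\|g\|_{\mathcal H}^2$. By (8), $|g_2|\le\Gamma$ on $G$, and so $|g_1|\ge\Gamma$ there. By Cauchy–Schwarz, for $x\in G$,
$$\Gamma^2\le g_1(x)^2\le\Big(\sum_ju_j\langle g,e_j\rangle_{\mathcal H}^2\Big)\sum_{u_j\ge\lambda'}\frac{e_j(x)^2}{u_j}.$$
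The first factor equals $\|g\|_n^2\le1$. Hence the variance is at least $\sigma^2\Gamma^2/(4n)$ on $G$.

Given the inputs, $\hat f_\lambda-f^*$ is a Gaussian element of $L^2(P)$. Its covariance has rank at most $n$ and trace at least $\sigma^2\Gamma^2P(G)/(4n)$. Some unit direction thus has variance at least $\sigma^2\Gamma^2P(G)/(4n^2)$. Bounding the normal density of that coordinate on $[-\sqrt t,\sqrt t]$ proves the claim. ∎

### C.2 Supporting Lemmas

**Lemma 1.** Let $J_Dg$ be the Taylor polynomial of $g$ of degree $D-1$ at a point $z$, with $z=0$ unless specified.

(a) For $g\in\mathcal H$, $\ |g(x)-J_Dg(x)|\le(2e|x-z|^2/D)^{D/2}\|g\|_{\mathcal H}$.

(b) For a multi-index $\mathbf k$, $\|x^{\mathbf k}K_0\|_{\mathcal H}^2=\mathbf k!$. For $q\in\mathcal P_k$ with $k\ge1$, $\ \|qK_0\|_{\mathcal H}\le(Ck)^{k/2}\sup_{B_1}|q|$.

*Proof.* By the reproducing property, a unit directional derivative of order $D$ is at most
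$$\sqrt{(2D-1)!!}\,\|g\|_{\mathcal H}\le\sqrt{2^DD!}\,\|g\|_{\mathcal H}.$$
Taylor's formula and $D!\ge(D/e)^D$ give (a).

The functions $x^{\mathbf k}K_0/\sqrt{\mathbf k!}$ form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel, 2006). The polynomial $q$ has at most $(k+1)^d$ coefficients, each bounded by $C^k\sup_{B_1}|q|$. Since $\mathbf k!\le k^k$, part (b) follows. ∎

**Lemma 2 (Propagation of smallness).** Let $B=B(z,\rho_0)$. Suppose $P\ge\pi\nu$, where $\pi\in(0,1]$ and $\nu$ is a probability measure on $B$ with density at most $C_0/|B|$. These objects may depend on $n$, but $C_0$ is fixed. If $D\ge1$ and $D^d=o(n\pi)$, then with high probability the following hold for all $\rho\ge\rho_0$.

(a) For all $q\in\mathcal P_D$, $\ \sup_{B(z,\rho)}|q|\le(C\rho/\rho_0)^D\max_{x_i\in B}|q(x_i)|$.

(b) For all $\lambda>0$, $\ \sup_{B(z,\rho)}w_\lambda\le(C\rho/\rho_0)^D\big\{\sqrt{n\lambda}+(2e\rho^2/D)^{D/2}\big\}$.

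*Proof.* Write $P$ as a mixture with component $\nu$. With high probability, at least $n\pi/2$ inputs are drawn from $\nu$.

The sets $\{|q|>t\}$, with $q\in\mathcal P_D$ and $t\ge0$, are positivity sets of polynomials of degree at most $2D$. Their VC dimension is at most $(2D+1)^d$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with high probability every such set of $\nu$-measure at least $1/2$ contains an input from $B$.

For $t=\max_{x_i\in B}|q(x_i)|$, the set $\{|q|>t\}$ contains no such input. Thus $B\cap\{|q|\le t\}$ has volume at least $|B|/(2C_0)$, and (7) gives (a).

For (b), take $v$ as in (8) and expand it at $z$. By Lemma 1(a), the error of $J_Dv$ on $B(z,\rho)$ is at most $\delta=(2e\rho^2/D)^{D/2}$. Hence $|J_Dv|\le\sqrt{n\lambda'}+\delta$ at the inputs in $B$. Apply (a) to $J_Dv$ and add $\delta$. ∎

**Lemma 3 (An unstable polynomial).** Let $a,\varepsilon>0$ satisfy $a(1+\varepsilon)<A$. For infinitely many $n$, there is a polynomial $q$ of degree at most $n^{1/a}$ such that
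$$P(|q|>1)\le n^{-1-\varepsilon},\qquad P\big(|q|>1+1/\log n\big)\ge n^{-2-2\varepsilon}.$$

*Proof.* For $q\ne0$ and $t\in(0,1)$, define the upper quantile
$$Q(q,t)=\inf\{v\ge0:P(|q|>v)\le t\}.$$
It is finite, and it is positive because $P$ has a density.

Suppose the conclusion fails for all $n\ge n_0$. Normalizing $q$ by $Q(q,n^{-1-\varepsilon})$ shows that
$$Q(q,n^{-2-2\varepsilon})\le\Big(1+\frac1{\log n}\Big)Q(q,n^{-1-\varepsilon})$$
for all such $n$ and all nonzero $q$ of degree at most $n^{1/a}$.

For a fixed $q$, apply this inequality at $n,n^2,n^4,\dots$. The degree restriction only becomes weaker, and the product of the factors is at most $e^{2/\log n}$. Therefore
$$\|q\|_{L^\infty(P)}=\lim_{t\downarrow0}Q(q,t)\le e^{2/\log n}\,Q(q,n^{-1-\varepsilon})<\infty .$$
Applied to the coordinate functions, this shows that the support is bounded.

Markov's inequality gives $Q(q,t)\le t^{-1/2}\|q\|_P$. Taking $n=\lceil k^a\rceil$, we obtain $N(k)\le Ck^{a(1+\varepsilon)}$ for all large $k$. This contradicts $a(1+\varepsilon)<A$. ∎

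**Lemma 4 (Hard targets).** Fix $\rho_0$ with $P(B_{\rho_0})\ge3/4$, and let $P_0$ be the restriction of $P$ to $B_{\rho_0}$.

(a) For every $D\ge1$, some $f^*\in H^m(R)$ is at $L^2(P_0)$-distance at least $cD^{-m}$ from $\mathcal P_D$.

(b) No estimator based on $2n$ observations attains $n^{-\beta}$ with $\beta>2m/(2m+d)$.

*Proof.* This is the usual bump construction. Partition $\mathbb R^d$ into cubes of side $1/\ell$, with $\ell\ge1$. Since $p$ is bounded, at least $c\ell^d$ of them have $P_0$-mass at least $c\ell^{-d}$. Retain $I\asymp\ell^d$ of these whose concentric triples are disjoint.

Let $\varphi_1,\dots,\varphi_I$ be rescaled copies of one smooth bump, equal to one on the cube and supported in its triple. They are orthogonal, with squared norms of order $\ell^{-d}$, under both $P$ and $P_0$. The functions
$$f_\eta=c\,\ell^{-m}\sum_j\eta_j\varphi_j,\qquad\eta\in\{-1,1\}^I,$$
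lie in $H^m(R)$ for small $c$. For integer $m$ this is immediate, and otherwise it follows by interpolation.

For (a), take $\ell=CD$ so that $I\ge2\dim\mathcal P_D$. By Bessel's inequality, the average over $\eta$ of the squared distance from $f_\eta$ to $\mathcal P_D$ is at least
$$c\,\ell^{-2m-d}(I-\dim\mathcal P_D)\ge c'\ell^{-2m}.$$

For (b), take $\ell=n^\theta$ with $1/(2m+d)<\theta<\beta/(2m)$. The Varshamov–Gilbert bound gives at least $2^{I/8}$ of these functions with pairwise squared distances at least $c\ell^{-2m}$. The Kullback–Leibler divergences between the corresponding samples are $O(n\ell^{-2m})=o(I)$. Fano's inequality (Tsybakov, 2009, Chapter 2) completes the proof. ∎
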